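# Deterministic Identification with Multiple Context-Free Grammars of Any Dimension Needs Exponentially Many Mind Changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomially many mind changes on an informant is a lenient efficiency criterion: balls of strings and finite automata both meet it. We ask whether context-free grammars meet it when the Learner may conjecture multiple context-free grammars of any dimension and size. Over any alphabet with at least two letters, they do not. Every deterministic Learner makes $2^{\Omega(s\log s)}$ mind changes on some context-free target of size at most $s$, whatever its running time. Identification by enumeration is therefore optimal, up to the constant in the exponent, throughout the multiple context-free hierarchy. For randomised Learners with the same hypotheses, the optimal expected number is $\Theta(s\log s)$.

**Keywords:** Identification in the limit, Mind changes, Multiple context-free grammars, Kolmogorov complexity.

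## 1 Introduction

Identification in the limit [1] places no bound on resources. Besides polynomial update time, three requirements have been used to make it a model of efficient learning:

- a characteristic sample of polynomial size should force convergence [2];
- the Learner should make polynomially many prediction errors [3];
- the Learner should change its mind polynomially many times.

De la Higuera, Janodet and Tantini [4] compared these criteria with Pac-learning and query learning on balls of strings. The class of all balls meets exactly one of their ten criteria, namely polynomially many mind changes on an informant. Their Learner waits until the data leave a single candidate. Finite automata meet this criterion too [5], as does any class with decidable equivalence (Prop. 1). Context-free grammars fail the characteristic-sample criterion [2] and cannot be learned efficiently from equivalence queries [6]. Mind changes are thus a natural place to hope for a positive result about them.

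A classical strategy supports this hope. Bārzdiņš and Freivalds [7] showed that following the majority of the surviving candidates takes a number of mind changes linear in the description length of the target. However, a majority vote is not a grammar. The Learner needs a formalism in which to write the vote down, and the natural choice is the multiple context-free grammars (MCFGs) [8]. These subsume tree-adjoining grammars, linear context-free rewriting systems and minimalist grammars [8–10]. Their power grows with their dimension, which the Learner may choose after seeing the data.

We prove that this freedom does not help a deterministic Learner. We construct uniformly decidable languages $L_n$ with context-free grammars of size $O(n/\log n)$, such that an incompressible string of length $n$ can be computed from *any* MCFG for $L_n$. An algorithm must then try about $2^n$ grammars before it writes a correct one.

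The closest earlier lower bounds that we know are those of Bārzdiņš, Kinber and Podnieks, surveyed in [11]. They show that enumeration cannot be substantially improved in certain numberings of recursive functions built for the purpose. Mind changes as a function of the target's index are also studied in [12, 13]. Here the hypothesis space is given to us, and we must analyse every grammar in it. The dimension is unknown when the target is fixed, and the strong pumping lemma fails for MCFGs [14].

Our proof instead bounds how much of a word one derivation can check. It borrows three ideas: invalid computations form a context-free language [15]; counting yields interchangeable subderivations [16]; and a computation can be encoded so that a given kind of device cannot see it [17].

Section 2 contains the definitions. Section 3 states the main results and reduces them to a theorem on grammars, which is proved in Sections 4 and 5. Section 6 treats other Learners, and Section 7 concludes.

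## 2 Definitions

### 2.1 Languages and Grammars

We fix an alphabet $\Sigma$ with $|\Sigma|\ge2$. The empty word is $\lambda$, and $u^R$ is the reversal of $u$.

An MCFG has nonterminals with positive arities, a start symbol of arity 1, and rules
$$A(t_1,\dots,t_a)\leftarrow B_1(\bar x_1),\dots,B_q(\bar x_q)\qquad(q\ge0).$$
The variables in the body are pairwise distinct. The $t_i$ are words over the terminals and these variables, and no variable occurs twice in $t_1\cdots t_a$. If each $B_i$ derives a tuple of words, then $A$ derives the tuple obtained by substitution. The language $L(H)$ consists of the words derived by the start symbol. The *dimension* is the largest arity. We regard context-free grammars (CFGs) as MCFGs of dimension 1.

The size $\|H\|$ is the number of symbol occurrences in the rules. We identify grammars that differ by a renaming, so there are $2^{O(s\log s)}$ MCFGs of size at most $s$.

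We use the following facts [8, 9]. Membership and finiteness are decidable for MCFGs. Their languages are effectively closed under morphisms and under intersection with regular languages. Every MCFG can effectively be made *non-deleting*, meaning that each variable of a body occurs in the head.

A non-deleting MCFG is *normal* if each rule has either an empty body and at most one terminal, or one or two body nonterminals and no terminal. Every MCFG can effectively be made normal, possibly in a higher dimension. Indeed, we can give each terminal its own nonterminal and shorten bodies with rules $D(\bar x,\bar y)\leftarrow B(\bar x),C(\bar y)$.

A *derived rule* of $H$ is obtained from a rule of $H$ by repeatedly unfolding body nonterminals with rules of $H$. Derived rules can be enumerated, and adding them to $H$ does not change its language.

### 2.2 Identification Criteria

An *informant* for $L$ lists all words, each labelled by its membership in $L$. The *standard* informant uses length-lexicographic order. A Learner is an algorithm that maps finite prefixes of informants to hypotheses. It *identifies* $L$ on an informant if its outputs stabilise on a hypothesis for $L$. A *mind change* occurs when two consecutive outputs differ.

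Following [4], a class of grammars is in PolyInformant-Mc if some deterministic Learner with polynomial update time identifies each target $G$, on every informant, with a number of mind changes polynomial in $\|G\|$.

Update time will play no role, because of Pitt's delaying argument [3]. Given $t$ examples, simulate a Learner on the successive prefixes for $t$ steps in total, and output its last completed hypothesis, or a fixed one if there is none. This gives polynomial update time and adds at most one mind change.

### 2.3 Computability

Let $M$ be a deterministic Turing machine. Its accepting computation on $x$ can be written as a word $\mathrm{comp}_M(x)$, over letters reserved for this use, so that the complement of
$$\{x\,\#\,\mathrm{comp}_M(x): M\text{ accepts }x\}$$
has a CFG computable from $M$ [15].

We write $C(x\mid n)$ for conditional plain Kolmogorov complexity [18]. The set of binary words $x$ with $C(x\mid |x|)<|x|$ is recursively enumerable and misses at least one word of each length. If $\psi$ is partial computable and $r\ge1$, then $C(\psi(r,n)\mid n)\le\log_2r+O(1)$ whenever $\psi(r,n)$ is defined. Finally, by the recursion theorem, a machine may use its own description.

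## 3 Main Identification Results

**Theorem 1.** *There are languages $L_2,L_3,\dots$ over $\Sigma$, where $L_n$ has a CFG of size $O(n/\log n)$, with the following property. For every deterministic Learner that outputs MCFGs there is a constant $c$ such that, whenever it identifies $L_n$ on the standard informant, it outputs at least $2^{n-c}$ pairwise inequivalent grammars.*

The languages do not depend on the Learner. The bound also applies to hypotheses in any formalism that translates effectively into MCFGs.

**Corollary 1.** *Let $\mathcal G$ be a decidable class of MCFGs that contains the CFGs. For deterministic Learners that identify $\mathcal G$ from informants, the optimal worst-case number of mind changes on targets of size at most $s$ is $2^{\Theta(s\log s)}$. This holds whether the hypotheses belong to $\mathcal G$ or are arbitrary MCFGs. In particular, $\mathcal G\notin$ PolyInformant-Mc.*

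Both results rest on the next theorem. It says that writing a grammar for $L_n$ amounts to naming an input that a given machine does not accept.

**Theorem 2.** *There is a partial computable function $\iota$ with the following property. Let $M$ accept $E\subseteq\{0,1\}^*$. There are languages $L_n$ $(n\ge2)$, decidable uniformly in $M$ and $n$, and CFGs $G[x]$, computable from $M$ and $x\in\{0,1\}^n$, such that:*

1. *$\|G[x]\|=O(n/\log n)$ for fixed $M$, and $L(G[x])=L_n$ whenever $x\notin E$;*
2. *if $H$ is any MCFG with $L(H)=L_n$, then $\iota(H,n)$ is defined and belongs to $\{0,1\}^n\setminus E$.*

For the rest of this section, take $E=\{x:C(x\mid|x|)<|x|\}$.

**Lemma 1.** *Consider an algorithm that, given $n$, prints a finite or infinite list of MCFGs. There is a constant $c$ such that, whenever the list contains a grammar for $L_n$, it contains at least $2^{n-c}$ pairwise inequivalent grammars.*

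*Proof.* Let $H_1$ be the first grammar printed. If $L(H_i)\ne L_n$, let $w_i$ be the least word on which they differ. Let $H_{i+1}$ be the earliest printed grammar that agrees with $L_n$ on $w_1,\dots,w_i$.

These grammars are pairwise inequivalent, and none comes later than the first correct grammar. So the sequence ends with a correct $H_r$. As $L_n$ is uniformly decidable, $H_r$ can be computed from $r$ and $n$. So can $x=\iota(H_r,n)$. By Theo. 2 (2), $n\le C(x\mid n)\le\log_2r+c$. ∎

*Proof (of Theo. 1).* Some word of length $n$ is outside $E$, so Theo. 2 (1) gives the small CFG. Apply Lemma 1 to the algorithm that runs the Learner on the standard informant of $L_n$ and prints its hypotheses. ∎

*Proof (of Cor. 1).* For the lower bound, take $n=\lfloor\delta s\log s\rfloor$ in Theo. 1, with $\delta>0$ small enough. For the upper bound, order $\mathcal G$ by size and always output the first grammar consistent with the data [1]. ∎

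## 4 The Target Languages

In this section, we prove Theo. 2 (1). We call the words of $\{0,1\}^n$ *labels*.

The words that matter are sequences of gadgets. A gadget interleaves one bracket structure for each label, and $G[x]$ checks only the structure of $x$. These structures normally give the same verdict. That of $x$ may dissent only if the preceding gadgets contain a proof that $x\in E$. This proof is carried by one further bracket structure.

We describe words over a fixed auxiliary alphabet, whose letters stand for distinct words of one common length over $\Sigma$.

### 4.1 Gadgets

**Definition 1 (Cell).** A *cell* is a word $[\,d\,;y\,;u^R;p\,;u\,;y\,]$. The letter $d$ says whether the cell is *opening* or *closing*. The binary words $y$, $u$ and $p$ are its *track*, *name* and *payload*. Payloads are written with two digits of their own. The *value* of the cell is $p$ if it is opening and $p^R$ if it is closing.

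**Definition 2 (Layout).** A *layout of rank* $n\ge2$ is a sequence of cells with empty payloads such that:

- (a) the tracks that occur are exactly the $2^n$ labels and $\lambda$, called the *hidden* track;
- (b) the cells of each track are well bracketed, so that each cell has a *partner*;
- (c) the set of unordered pairs of names carried by partners is the same in all labelled tracks.

Fix a machine $M_0$ that accepts exactly the layouts.

**Definition 3 (Gadget).** A *gadget* is a word $\langle B\,\#\,\mathrm{comp}_{M_0}(B_0)\rangle$, where $B_0$ is a layout and $B$ results from $B_0$ by inserting payloads of one common length. Its rank is that of $B_0$. In a gadget:

- a track is *balanced* if each of its cells has the same value as its partner;
- a *conflict* is a pair of cells in labelled tracks that have the same name and different values;
- the *signal* is $\lambda$ if the hidden track is balanced. Otherwise, take the first closing hidden cell whose value differs from its partner's. The signal is 0 if its value is the smaller binary number of the two, and 1 if it is the larger.

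For $x\in E$, let the *proof* $\pi(x)$ be the word $x\#x\#\mathrm{comp}_M(x)$, written in a fixed-length binary code. By Section 2.3, the binary words that are not proofs form a context-free language.

**Definition 4 (Target).** In a sequence of gadgets, a conflict between cells of tracks $y$ and $y'$ is *excused* if the signals of the strictly earlier gadgets concatenate to $\pi(y)$ or to $\pi(y')$. A word is *legal* if it is a nonempty sequence of gadgets in which every conflict is excused. The language $L_n$ consists of:

- all words of $\Sigma^*$ that are not legal;
- the legal words in which every gadget has rank $n$ and has at least two balanced labelled tracks.

Membership in $L_n$ is decidable uniformly in $M$ and $n$.

### 4.2 Small Grammars

**Lemma 2.** *Let $x\in\{0,1\}^n\setminus E$, and let $g$ be a gadget of rank $n$ in a legal word. Then track $x$ is balanced in $g$ iff at least two labelled tracks are.*

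*Proof.* If $g$ has conflicts, then the earlier signals spell $\pi(z)$ for a unique $z\in E$, and every conflict involves track $z$. Set that track aside. At least three labelled tracks remain, including $x$. On these tracks, each name has a single value. By (c), either all of them are balanced or none is. ∎

**Lemma 3.** *The words that are not legal have a CFG computable from $M$.*

*Proof.* A word can fail to be a nonempty sequence of gadgets in three ways. It may violate the regular format. Two payloads within one pair $\langle\ \rangle$ may have different lengths. Or the content of such a pair, with payloads erased, may not be of the form $B_0\#\mathrm{comp}_{M_0}(B_0)$. Each condition is context-free, the last by Section 2.3 and closure under inverse morphisms.

It remains to give a pushdown automaton that accepts a sequence of gadgets iff it has an unexcused conflict. Its behaviour on other words is irrelevant. It uses two routines, each working above a stack marker.

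The first routine computes the signal of a gadget. It pushes the payloads of opening hidden cells and pops them against those of closing ones.

The second verifies a conflict. In the first cell, it guesses a digit of the value, remembers it, and pushes its position in unary. It then pushes the name $u$. In the second cell, it pops the name against the field $u^R$. It then uses the stored position to check that the corresponding digit differs. Positions are counted from the left in opening cells and from the right in closing cells.

The automaton guesses the gadget with the conflict and computes the earlier signals as it reads. It performs one of two tests.

(i) It feeds these signals to an automaton for the non-proofs. If that automaton accepts, it verifies a conflict.

(ii) It checks that the decoded signals begin with a word $z\#z'\#$. It pushes one position of $z\#$ and then one of $z'\#$, remembering the letters found there. It then verifies a conflict between cells of tracks $y$ and $y'$. Just before the routine starts, it uses the upper position on the first track field of the first cell to check that $y\#\ne z'\#$. Just after the routine ends, it uses the lower position on the last track field of the second cell to check that $y'\#\ne z\#$.

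If the earlier signals do not form a proof, every conflict in the gadget is unexcused, and (i) detects it. If they form $\pi(z)$, then (i) fails, and (ii) detects exactly the conflicts that do not involve $z$. ∎

*Proof (of Theo. 2 (1)).* Suppose that the first track field of each labelled cell is replaced by one of two new letters, $X$ and $Y$. A fixed pushdown automaton can check that every gadget has a cell marked $X$, and that the cells marked $X$ are well bracketed and balanced. Take a CFG for it.

Now let $X$ generate $x$ alone. Let $Y$ generate a set of binary words that contains all other labels and does not contain $x$. The resulting grammar generates a sequence of gadgets iff track $x$ is present and balanced in each of them. Let $G[x]$ be its union with the grammar of Lemma 3. By Lemma 2, $L(G[x])=L_n$ if $x\notin E$.

Only the rules for $X$ and $Y$ depend on $x$. Split $x=x_1\cdots x_r$ into $r=O(n/\log n)$ blocks of length at most $b=\lceil\frac14\log_2n\rceil$. For each binary $w$ with $|w|\le b$, add $A_w\to w$, and add $B_w\to w'$ for all $w'\ne w$ of length $|w|$. These rules have total size $O(b4^b)=O(\sqrt n\log n)$. Finally, add
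$$X\to A_{x_1}\cdots A_{x_r},\qquad Y\to Y_1,\qquad Z\to0Z\mid1Z\mid\lambda,$$
$$Y_i\to B_{x_i}Z\quad(i\le r),\qquad Y_i\to A_{x_i}Y_{i+1}\quad(i<r).$$
The total size is $O(n/\log n)$. ∎

## 5 Extracting a Label from a Grammar

In this section, we prove Theo. 2 (2). We may assume that $H$ is normal. Let $k$ be its dimension, and let $m=2^n$.

### 5.1 Witnesses

A *wildcard* is a triple of words, treated as a new terminal. An *instance* of a word or rule replaces each occurrence of a wildcard, independently, by one of its three words. We need three kinds of object, all of rank $n$:

- a *plain* gadget has no conflict, and all its tracks are balanced;
- a *free pattern* is a word with exactly one wildcard whose three instances are gadgets with no conflict, with all labelled tracks balanced, and with signals $0$, $\lambda$ and $1$ in some order;
- an *$x$-fraud* is a gadget in which every conflict involves track $x$, and no other labelled track is balanced.

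**Definition 5 (Witness).** A *witness for $x$ in $H$* consists of an MCFG $P$ whose terminals may include wildcards, a finite set $\mathcal A$ of plain gadgets, a finite set $\mathcal F$ of free patterns, and an $x$-fraud $g$, such that:

1. $P$ has the nonterminals and start symbol of $H$, and every instance of a rule of $P$ is a derived rule of $H$;
2. the words of $L(P)\cap(\mathcal A\cup\mathcal F)^*\,g\,\mathcal A^*$ contain unboundedly many occurrences of wildcards.

**Lemma 4.** *Witnesses can be enumerated from $H$ and $n$. If $L(H)=L_n$ and $x$ has a witness in $H$, then $x\notin E$.*

*Proof.* The conditions on $\mathcal A$, $\mathcal F$ and $g$ are decidable, and Condition 1 is semidecidable. To decide Condition 2, form the intersection, erase every letter other than the wildcards, and test finiteness.

Rules never copy their arguments. Hence Condition 1 implies that every instance of a word of $L(P)$ belongs to $L(H)$.

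Suppose that $x\in E$. Take a word from Condition 2 with at least $|\pi(x)|$ wildcards. Instantiate it so that the signals before $g$ spell $\pi(x)$, giving signal $\lambda$ to the spare patterns. The result belongs to $L(H)$. It is legal, because its only conflicts are in $g$ and they are excused. But $g$ has at most one balanced labelled track, so the word is not in $L_n$. This is a contradiction. ∎

We assume from now on that $L(H)=L_n$, and we show that a witness exists.

### 5.2 A Hard Layout

Put $W=50k^2$ and $N=4kmW$. Number the tracks $0,\dots,m$, and let $i(y)$ be the number of track $y$. Define the reflections
$$\sigma_y(j)=2\,i(y)\,W+1-j \pmod N .$$
As $N$ is even, $\sigma_y$ has no fixed point. It matches $0,\dots,N-1$ without crossings, since its pairs form two nested families on disjoint intervals.

Our layout consists of $N$ consecutive groups of cells, called *stations* and numbered $0,\dots,N-1$. Its cells are partitioned into *units* of two types.

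- Each function $f$ from labels to stations gives a *vote unit*. For each label $y$, it has two partner cells in track $y$. One is in station $f(y)$ and is named $(f,0)$. The other is in station $\sigma_y(f(y))$ and is named $(f,1)$.
- Each pair $\{j,\sigma_\lambda(j)\}$ gives a *hidden unit*. It has two partner cells in the hidden track, one in each of these stations, with arbitrary names.

Names are coded injectively in binary. Of two partners, the earlier one is opening. Within each station, we list the closing cells of a track in the reverse order of their partners. Conditions (a)–(c) then hold. Let $U$ be the number of units.

Fix a payload length $\ell$ and a number $T$. Consider the words made of $T$ gadgets with this layout in which, within each gadget, all cells of a unit share one value in $\{0,1\}^\ell$. We call them *test words*. There are $2^{\ell UT}$ of them. Their gadgets are plain, so they all belong to $L(H)$. Their gadgets have a common length $\gamma=O(\ell)$. Here and below, constants may depend on $H$ and $n$, but not on $\ell$ or $T$.

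### 5.3 Skeletons

Fix a derivation tree for each test word $w$. Each node derives at most $k$ *components*, which occupy disjoint intervals of $w$.

For the $t$-th gadget, let the *weight* of a node be the number of stations of this gadget whose first letter lies in a component of the node. The root has weight $N$, leaves have weight at most 1, and weights add up at inner nodes. By descending to the heavier child, we find a node $v_t$ with weight in $[W/2,W)$.

Select the root, the nodes $v_1,\dots,v_T$, and their pairwise lowest common ancestors. At most $2T$ nodes are selected, and each has at most two nearest selected descendants. Compose the rules between each selected node and these descendants. This gives a derivation of $w$ by at most $2T$ applications of derived rules, which we call its *skeleton*. By a rule of the skeleton we mean one such application.

The head of a skeleton rule has at most $k$ arguments and at most $2k$ variables. So its terminals form at most $3k$ maximal factors, possibly empty, called *segments*. The segments of all the rules tile $w$.

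Call the endpoints of the components of the selected nodes *boundaries*. There are at most $4kT$ of them. Segments begin and end at boundaries and have none in their interior. Every gadget has a boundary in its interior, by the choice of $v_t$. Therefore:

> (S) A segment meets at most two gadgets and has length at most $2\gamma$. The terminals of a skeleton rule meet at most $6k$ gadgets.

A gadget is *tame* if it has at most $8k$ boundaries in its interior. At least $T/2$ gadgets are tame.

Consider the $t$-th gadget. One of its stations is *broken* if it has a boundary in its interior. Any other station lies within one segment. It is *inside* if it lies in a component of $v_t$, and *outside* otherwise. A track $y$ is *cut* if some inside station $j$ has $\sigma_y(j)$ outside.

**Lemma 5.** *In a tame gadget, all the $m+1$ tracks but at most one are cut.*

*Proof.* Suppose that two distinct tracks $y$ and $y'$ are not cut. There are at least $W/2-8k>16k^2$ inside stations. Start from each of them and apply $\sigma_y$ and $\sigma_{y'}$ alternately, $2k$ times in all. Such a walk stays inside until it reaches a broken station. The maps are bijections, so at each step at most $8k$ walks are at a broken station. Hence some walk stays inside throughout.

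It follows that $j,j+d,\dots,j+kd$ are all inside for some $j$, where $d=2W(i(y')-i(y))$ and addition is modulo $N$. For $1\le h\le k$ we have $2W\le h|d|\le N/2$. So these $k+1$ stations are pairwise at distance at least $2W$.

Two of them lie in the same component of $v_t$. That component contains all stations between them, so $v_t$ has weight at least $2W$. This is a contradiction. ∎

### 5.4 Probes

In each tame gadget we choose one or two sets of cells, called *probes*.

*Case A: all labelled tracks are cut.* For each label $y$, choose an inside station $f(y)$ with $\sigma_y(f(y))$ outside. The *vote probe* consists of all the cells named $(f,0)$.

*Case B: some labelled track $x$ is not cut.* By Lemma 5, all other tracks are cut, including the hidden one. Choose $f(y)$ as above for $y\ne x$. Choose $f(x)$ so that both $f(x)$ and $\sigma_x(f(x))$ are outside. This is possible because fewer than $W+8k<N/2$ stations are inside or broken. The *vote probe* consists of the cells named $(f,0)$ in the tracks other than $x$. Also choose a hidden unit with one cell inside and the other outside. The *signal probe* consists of its inside cell.

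Each cell of a probe lies in one segment of one skeleton rule, its *host*. In every case, the cells of the probe are inside and the other cells of its unit are outside. The hosts are at or below $v_t$, so:

> (P) The hosts of a probe contain no letter of the other cells of its unit.

A value $q\in\{0,1\}^\ell$ is *admissible* for a probe if its hosts remain derived rules of $H$ when all cells of the probe are given the value $q$. The current value is admissible. The probe is *flexible* if its current value is neither the least nor the greatest admissible value.

We next choose gadgets whose probes do not interfere. Draw an arc from one tame gadget to another if a host of a probe of the first meets the second. The probes of a gadget have at most $m+1$ cells in all. By (S), out-degrees are at most $D=6k(m+1)$. The underlying graph has average degree at most $2D$. By Turán's bound, it has an independent set $I$ with
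$$|I|\ge\frac{T/2}{2D+1}=2\varepsilon T,\qquad\text{where }\varepsilon=\frac1{8D+4}.$$
Fix the probes and such a set $I$ for each test word.

**Lemma 6.** *There is an $\ell$ such that, for every $T\ge1$, some test word has at least $\varepsilon T$ gadgets in $I$ all of whose probes are flexible.*

*Proof.* Suppose that the conclusion fails for a pair $\ell,T$. Then every test word has at least $\varepsilon T$ gadgets in $I$ with an inflexible probe. Mark one such probe in each of these gadgets. Describe the word by:

1. the shape of its skeleton and its rules with the terminals erased;
2. the lengths of the segments;
3. for each gadget, its marked probe if there is one, and whether the value of that probe is the least or the greatest admissible one;
4. the values of all the units that contain no marked probe.

This description determines the word. Items 1 and 2 tell us which positions of the word each rule produces. Items 3 and 4 give all letters except the payloads of the marked units. Consider one marked probe. By independence, its hosts meet no other marked unit. By (P), they meet its own unit only in the probe. So its hosts are known except for the payloads of the probe. This determines its set of admissible values, and item 3 then gives its value.

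Items 1 and 3 take at most $a^T$ values, for a constant $a$. Indeed, the skeleton has at most $2T$ nodes, each with at most two children and one of finitely many terminal-free rules, and the layout is fixed. By (S), item 2 takes at most $(2\gamma+1)^{6kT}$ values. Hence
$$2^{\ell UT}\le a^T\,(2\gamma+1)^{6kT}\,2^{\ell(U-\varepsilon)T},$$
that is, $2^{\varepsilon\ell}\le a(2\gamma+1)^{6k}$. This inequality does not involve $T$. Since $\gamma=O(\ell)$, it is false for large $\ell$. ∎

**Lemma 7.** *Some label has a witness in $H$.*

*Proof.* Fix $\ell$ as in Lemma 6. For each $T$, take a test word given by that lemma. Let $J\subseteq I$ be its set of gadgets all of whose probes are flexible, so that $|J|\ge\varepsilon T$.

No gadget of $J$ is in Case A. Otherwise, give its vote probe another admissible value. The new word belongs to $L(H)$. It has no conflict, since all cells named $(f,0)$ in that gadget have changed together. But every labelled track of that gadget is now unbalanced. So the word is legal and is not in $L_n$, a contradiction.

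Thus every gadget of $J$ is in Case B. We modify the skeleton in two ways.

- In the last gadget of $J$, give the vote probe another admissible value. The gadget becomes an $x$-fraud, where $x$ is its uncut track.
- In every other gadget of $J$, replace the payload of the signal probe by a wildcard. Its three words are the payloads for the current value, a smaller admissible value and a greater admissible value. The gadget becomes a free pattern.

By independence, modifications in different gadgets affect different rules. So every instance of every resulting rule is a derived rule of $H$. The new skeleton derives a word made of plain gadgets, $|J|-1$ free patterns, and one fraud that comes after all the free patterns.

Now let $T$ vary. The layout and $\ell$ are fixed, so only finitely many gadgets, patterns and wildcards arise. By (S), only finitely many rules arise. Let $P$, $\mathcal A$ and $\mathcal F$ collect these rules, plain gadgets and free patterns. Some label $x$ and some $x$-fraud $g$ occur for infinitely many $T$. Together they form a witness. ∎

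*Proof (of Theo. 2 (2)).* To compute $\iota(H,n)$, make $H$ normal, enumerate the witnesses, and return the label of the first one found. This procedure does not depend on $M$. If $L(H)=L_n$, it halts by Lemma 7, and its result is outside $E$ by Lemma 4. ∎

## 6 Results for Other Learners

### 6.1 Upper Bounds

The following bounds show which assumptions of Cor. 1 matter. They are classical: the first is from [7], the second goes back to Podnieks (see [11]), and the third extends the waiting strategy of [4]. We include proofs for completeness.

**Proposition 1.** *On targets of size $s$:*

1. *MCFGs can be identified deterministically with $O(s\log s)$ mind changes if hypotheses may be majority votes of finitely many MCFGs;*
2. *MCFGs can be identified with probability 1 by a randomised Learner that outputs MCFGs, with $O(s\log s)$ expected mind changes on each fixed informant;*
3. *a class with decidable membership and equivalence, whose finitely many grammars of each size can be listed, can be identified deterministically with $O(s)$ mind changes.*

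*Proof.* Let $\mathcal B_j$ be the set of MCFGs with size in $(2^{j-1},2^j]$. Then $\sum_{j\le\lceil\log_2s\rceil}\log(2+|\mathcal B_j|)=O(s\log s)$.

(1) Treat the sets $\mathcal B_j$ in order. Conjecture the majority vote of the consistent members of the current set, and recompute it only when it is contradicted. Each contradiction removes at least half of the voters. Move to the next set when none is left.

(2) Order each $\mathcal B_j$ uniformly at random, and output the first consistent grammar of $\mathcal B_0,\mathcal B_1,\dots$. The $i$-th grammar of a set is output only if it is refuted strictly later than the $i-1$ before it, where a correct grammar has refutation time $\infty$. This has probability at most $1/i$. Summing gives the bound.

(3) For $j=1,2,\dots$, wait until the consistent grammars of size at most $j$ are pairwise equivalent. If there are any, output one and keep it until it is refuted. Then increase $j$. The process never passes $j=s$. ∎

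The votes in (1) cannot effectively be turned into grammars, even when the result is known to be context-free.

**Corollary 2.** *No algorithm, given three CFGs of which at least two are equivalent, always returns an MCFG for the language of those two.*

*Proof.* Suppose that there is one. Using the recursion theorem, let $M$ run it on $G[00],G[01],G[10]$, obtain $H$, and accept only the word $\iota(H,2)$. Then $|E|\le1$, so at least two of the three grammars generate $L_2$. Hence $H$ is returned and generates $L_2$. By Theo. 2 (2), $\iota(H,2)$ is defined and is not accepted by $M$, a contradiction. ∎

### 6.2 Queries and Randomisation

**Theorem 3.**

1. *A deterministic Learner that learns all CFGs from membership queries and equivalence queries with MCFG hypotheses makes $2^{\Omega(s\log s)}$ equivalence queries on some target of size at most $s$. This holds when the Oracle always returns the least counterexample.*
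2. *Suppose that a randomised Learner outputs MCFGs and identifies each context-free language on its standard informant with probability at least $1/2$. Then it makes $\Omega(s\log s)$ expected mind changes on some CFG of size at most $s$.*

*Proof.* (1) Use the languages of Theo. 1. Given $n$, we can answer membership queries and find the least counterexample to any wrong hypothesis. Print each hypothesis before searching for a counterexample, print the final answer if there is one, and apply Lemma 1.

(2) We define $M$ by the recursion theorem, so that it can compute the standard informants of its own languages $L_n$. On an input of length $n\ge2$, it starts with $I_1=\{0,1\}^n$ and runs rounds $r=1,\dots,n$.

In round $r$, it searches for a $t$ with the following property. For more than a quarter of the coin sequences of length $t$, the Learner outputs within $t$ steps some $H$ for which $\iota(H,n)$ halts within $t$ steps with a value in $I_r$. Having found $t$, it assigns one such value to each of these sequences. It lets $D_r$ be a half of $I_r$ that receives the most sequences, and puts $I_{r+1}=I_r\setminus D_r$. It accepts its input as soon as the input belongs to some $D_r$.

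At least one label is never accepted, so $L_n$ has a CFG of size $O(n/\log n)$. Suppose that round $r$ never ends. Then $\{0,1\}^n\setminus E=I_r$. With probability at least $1/2$, the Learner eventually outputs a correct $H$, and then $\iota(H,n)\in I_r$. So a suitable $t$ exists, a contradiction.

Thus all rounds end. For each $r$, with probability more than $1/8$, the Learner outputs some $H$ with $\iota(H,n)\in D_r$. The sets $D_r$ are disjoint, so the expected number of distinct hypotheses exceeds $n/8$. Take $n=\Theta(s\log s)$. ∎

## 7 Conclusion

| Learner | Hypotheses | Targets of size $s$ | Mind changes | Reference |
|---|---|---|---|---|
| Deterministic | MCFGs of any dimension | CFGs or MCFGs | $2^{\Theta(s\log s)}$ | Cor. 1 |
| Randomised | MCFGs of any dimension | CFGs or MCFGs | $\Theta(s\log s)$ expected | Prop. 1 (2), Theo. 3 (2) |
| Deterministic | Majority votes of MCFGs | CFGs or MCFGs | $O(s\log s)$ | Prop. 1 (1) |
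| Deterministic | A class with decidable equivalence | The same class | $O(s)$ | Prop. 1 (3) |

The criterion that balls of strings meet is out of reach of deterministic Learners at every level of the multiple context-free hierarchy, even with hypotheses from higher levels. As in [4], our bounds are in terms of the size of the target alone. The words that refute the hypotheses can be very long, so the bounds do not address criteria that also allow a polynomial in the length of the data.

The proof uses the fact that a derivation step handles boundedly many factors and never copies them. It therefore does not cover parallel MCFGs, indexed grammars, or intersections of a bounded number of grammars. We leave open whether any of these hypothesis spaces allows polynomially many mind changes.
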